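\documentclass[11pt,twoside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Hess}{\operatorname{Hess}}

\begin{document}

\title[Two-sided commutation bounds]{Two-sided commutation bounds for the carr\'e du champ with multiplicative term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the semi-group generated by $\Delta-\nabla U\cdot\nabla$ on $\R^n$, where $U$ has bounded Hessian. For every continuous weight $W\geq0$, we bound from above and from below the best constant in its $\mathbb{L}_p$ commutation with $|\nabla f|^2+W^2f^2$. The two bounds agree up to the classical Bakry-Emery term and a factor independent of $W$. If $\nabla U$ is also bounded and $1<p<\infty$, commutation up to a constant is equivalent to a sub-mean value property together with a Muckenhoupt $A_1$ condition, and is an open property in $p$.
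\end{abstract}

\maketitle

This note determines how far the commutation results of Roberto and Zegarlinski \cite{RZa} can be extended, for potentials with bounded Hessian, when a multiplicative constant is allowed. We prove a lower bound on the best constant, valid for every weight, and a matching upper bound. Together they describe all the weights for which commutation holds.

Let $(Q_t)_{t\geq0}$ be the semi-group generated by $L=\Delta-\nabla U\cdot\nabla$ on $\R^n$. We assume throughout that $U$ is smooth, that $\Hess U$ is bounded, and that $\Hess U\geq\rho$ with $\rho\in\R$. We do not need $e^{-U}$ to be integrable, so the heat semi-group is included. A \emph{weight} is a continuous function $W\geq0$ which is not identically zero. As in \cite{RZa}, put
$$
Df=(\nabla f,Wf),\qquad \Gamma^W(f)=|Df|^2,\qquad \Gamma_2^W(f)=\tfrac12L\Gamma^W(f)-Df\cdot DLf,
$$
the last expression being used only when $W^2$ is $C^2$. For $1\leq p<\infty$, with conjugate exponent $p'$, let $\Lambda_p(t)\in[0,\infty]$ be the best constant in the pointwise inequality
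$$
|DQ_tf|\leq\Lambda_p(t)\,\big(Q_t(|Df|^p)\big)^{1/p},\qquad f\in C_c^\infty(\R^n).
$$

Without multiplicative term, the classical theory \cite{BE,BGL} gives
\begin{equation}\label{eq:be}
|\nabla Q_tf|\leq e^{-\rho t}Q_t|\nabla f| .
\end{equation}
By \cite[Theorem 1]{RZa}, the bound $\Lambda_2(t)\leq e^{-\kappa t}$ for all $t$ corresponds to the condition $\Gamma_2^W\geq\kappa\Gamma^W$. By \cite[Theorem 3]{RZa}, this condition holds with $\kappa=\min(\rho,\gamma)$, where
$$
\gamma=\inf_{W\neq0}\Big(\frac{LW}{W}-3\frac{|\nabla W|^2}{W^2}\Big)=\inf_{W\neq0}\Big(-\frac12W^2L(W^{-2})\Big).
$$
Finally, \cite[Proposition 6]{RZa} gives $\Lambda_1(t)\leq Ce^{Ct}$ if $W$ is Lipschitz and $LW/W$ is bounded below. This last estimate is used in the study of inhomogeneous semi-groups \cite{RZb}. All these conditions involve two derivatives of $W$, whereas the finiteness of $\Lambda_p(t)$ is unaffected if $W$ is multiplied by a function bounded above and away from zero. We are not aware of an earlier necessary and sufficient condition for it.

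Our description uses a critical radius, in the tradition of Maz'ya, Otelbaev and Shen \cite{Maz,Ote,She,MS}. Write $\av_B$ for the Lebesgue average over $B$. For a ball $B=B(y,s)$, set
$$
\omega(y,s)=\inf_g\Big(\av_B\big(s^p|Dg|^p+|1-g|^p\big)\Big)^{1/p},
$$
where $g$ runs over the Lipschitz functions on $B$. By truncation we may assume that $0\leq g\leq1$. The number $\omega(y,s)$ is a relative capacity of $W$ in $B$. It is continuous in $(y,s)$ and does not involve $U$. The choices $g=0$ and $g=1$, and the inequality $\min(1,sW)\leq sW|g|+|1-g|$, show that
\begin{equation}\label{eq:omega}
\tfrac12\av_B\min(1,sW)\leq\omega(y,s)\leq\min\big(1,s\sup\nolimits_BW\big).
\end{equation}

Let $\nu_{t,x}(dy)=q_t(x,y)dy$ be the kernel of $Q_t$, let $m_t(x)$ be its mean, and let $\tau=\min(t,1)$. Fix $\varepsilon\in(0,1)$ and define
$$
\ell_{t,x}(y)=\frac{\tau}{\sqrt\tau+|y-m_t(x)|},\qquad
r_{t,x}(y)=\sup\{0<s<\ell_{t,x}(y):\ \omega(y,s)<\varepsilon\}.
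$$
The function $r_{t,x}$ is positive and lower semi-continuous. We will see that $\ell_{t,x}$ is a scale on which $q_t(x,\cdot)$ is essentially constant. Lastly, set
$$
a(t,x)=\|r_{t,x}\|_{\mathbb{L}_{p'}(\nu_{t,x})},\qquad
b(t,x)=\sqrt\tau\,\Big\|\frac{\omega(\cdot,\ell_{t,x}(\cdot))}{\ell_{t,x}}\Big\|_{\mathbb{L}_p(\nu_{t,x})},\qquad
S_p(t)=\sup_xW(x)\frac{a(t,x)}{b(t,x)} .
$$
Since $W\not\equiv0$, \eqref{eq:omega} gives $b(t,x)>0$. Here is the main estimate.

\begin{theorem}\label{th:main}
Assume that $\Hess U$ is bounded and $\Hess U\geq\rho$. Let $1\leq p<\infty$, $0<\varepsilon<1$ and $0<t_0<\infty$. There are constants $c,C>0$, depending only on $n,U,p,\varepsilon,t_0$, such that for every weight $W$ and every $0<t\leq t_0$,
$$
c\,S_p(t)\leq\Lambda_p(t)\leq e^{-\rho t}+C\,S_p(t).
$$
If $\rho>0$, the constants can be chosen independent of $t_0$.
\end{theorem}

\begin{remark}
Informally, for a large and slowly varying weight, $r_{t,x}$ is of order $1/W$ and $b$ is of order $1$. Then $S_2(t)^2$ behaves like $\sup W^2Q_t(W^{-2})$, which is the quantity controlled by $\gamma$. In general $1/W$ must be replaced by the critical radius, which can be much smaller. The denominator $b$ accounts for test functions close to a constant.

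In dimension one everything is explicit, since $\omega(y,s)$ is comparable to $\min(1,s(\av_BW^p)^{1/p})$. Indeed, when $\omega$ is small, a near minimiser satisfies $g\geq1/2$ on $B$.

Unlike those of \cite{RZa}, our constants depend on the dimension, and the proof uses the upper bound on $\Hess U$.
\end{remark}

The proof comes down to estimating a torsional rigidity for the measure $\nu_{t,x}$; see \cite{BBV} for this notion in the case of the Lebesgue measure. Step 2 below relies on Maz'ya's truncation method and belongs to the circle of embedding theorems in \cite{Maz,Ote}. It needs only a weak type Hardy inequality for the critical radius; for strong capacitary Hardy inequalities see \cite{CXYYZ}.

We will use the following Gaussian bounds for Lipschitz drifts (\cite{DM}, \cite[Theorem 1.2 and Remark 1.3]{MPZ}). If $\theta_t$ is the flow of $-\nabla U$, then for $0<t\leq1$,
\begin{equation}\label{eq:gauss}
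c\,t^{-n/2}e^{-C|y-\theta_t(x)|^2/t}\leq q_t(x,y)\leq C\,t^{-n/2}e^{-c|y-\theta_t(x)|^2/t}.
\end{equation}
The constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\leq A\leq CB$.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let
$$
T(t,x)=\sup_f\frac{|Q_tf(x)|}{\|Df\|_{\mathbb{L}_p(\nu_{t,x})}} .
$$
By cut-off and mollification, the supremum is the same over $C_c^\infty$ and over the bounded locally Lipschitz functions for which the denominator is finite. We work with the latter class. Since $W|Q_tf|\leq|DQ_tf|\leq|\nabla Q_tf|+W|Q_tf|$, Inequality \eqref{eq:be} gives
\begin{equation}\label{eq:red}
\sup_xW(x)T(t,x)\leq\Lambda_p(t)\leq e^{-\rho t}+\sup_xW(x)T(t,x).
\end{equation}
It therefore suffices to prove that $T(t,x)\asymp a(t,x)/b(t,x)$.

Fix $t$ and $x$. Make the change of variables $y\mapsto(y-m_t(x))/\sqrt\tau$ and multiply the weight by $\sqrt\tau$. This divides $T$, $r$, $\ell$ and $a$ by $\sqrt\tau$ and leaves $b$ unchanged. We keep the same letters and drop $t,x$ from the notation. Thus $\nu$ is a centred probability measure, with density $h$, and $\ell(y)=1/(1+|y|)$. Norms are taken with respect to $\nu$.

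\medskip
\noindent\emph{Step 1: properties of $\nu$.} We claim that
\begin{gather}
\int e^{c|y|^2}d\nu\leq C,\qquad \|(f-\nu(f))/\ell\|_p\leq C\|\nabla f\|_p,\label{eq:hp}\\
\ell(z)\asymp\ell(y)\ \text{ and }\ h(z)\asymp h(y)\qquad\text{whenever }|z-y|\leq3\ell(y).\label{eq:har}
\end{gather}

Let $I$ be the Gaussian isoperimetric function. Bakry and Ledoux \cite{BL} proved that, for $0\leq f\leq1$,
$$
I(Q_tf)\leq Q_t\Big(\sqrt{I(f)^2+\tfrac{1-e^{-2\rho t}}{\rho}|\nabla f|^2}\Big),
$$
the ratio being $2t$ if $\rho=0$. This ratio is at most $C\tau$, for $t\leq t_0$ in general and for all $t$ if $\rho>0$. Hence $I(\nu(A))\leq C\nu^+(A)$ for Borel sets $A$, where $\nu^+$ is the boundary measure. The coordinates are therefore sub-Gaussian, which is the first part of \eqref{eq:hp}. By Jensen's inequality, for $0<\nu(A)\leq1/2$,
$$
\int_A(1+|y|)d\nu\leq C\nu(A)\sqrt{\log(1/\nu(A))}\leq C\nu^+(A).
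$$
The co-area inequality then gives $\int(1+|y|)g\,d\nu\leq C_0\int|\nabla g|d\nu$ whenever $g\geq0$ and $\nu(g>0)\leq1/2$. This is a $U$-bound in the sense of \cite{HZ}.

Apply it to $g=(N+|y|)^{p-1}u^p$, where $N=1+2C_0p$, $u=(f-\mathrm{m})_\pm$ and $\mathrm m$ is a median of $f$. The term produced by differentiating $(N+|y|)^{p-1}$ contributes at most $\frac12\int g\,d\nu$ and is absorbed by the left hand side. H\"older's inequality then gives $\|u/\ell\|_p^p\leq C\|u/\ell\|_p^{p-1}\|\nabla u\|_p$. Hence $\|(f-\mathrm m)/\ell\|_p\leq C\|\nabla f\|_p$. Since $|\nu(f)-\mathrm m|\leq\|f-\mathrm m\|_p$ and $\|1/\ell\|_p\leq C$, \eqref{eq:hp} follows.

The first part of \eqref{eq:har} holds because $1/\ell$ is $1$-Lipschitz and $\ell\leq1$. For the second part, return for a moment to the original variables. Let $\hat Q$ be the semi-group of $\hat L=\Delta+\nabla U\cdot\nabla$. The density $q_t(x,\cdot)$ solves $\partial_tq=\hat Lq+(\Delta U)q$, and $\Delta U$ is bounded. By the Feynman-Kac formula,
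$$
q_t(x,\cdot)\asymp g:=\hat Q_{\tau/2}u,\qquad\text{where } u=q_{t-\tau/2}(x,\cdot).
$$
By \eqref{eq:gauss} and the semi-group property, $u\leq M:=C\tau^{-n/2}$. As $\Hess(-U)$ is bounded below, the reverse local logarithmic Sobolev inequality \cite[Theorem 5.5.2]{BGL} applies to $\hat Q$:
$$
c\tau\frac{|\nabla g|^2}{g}\leq\hat Q_{\tau/2}(u\log u)-g\log g\leq g\log\frac Mg .
$$
This is Hamilton's estimate \cite{Ham}. In the new variables it shows that $h\asymp e^{-\Phi^2}$, where $\Phi=\sqrt{\log(eM/g)}$ satisfies $|\nabla\Phi|\leq C$. By \eqref{eq:hp}, some point of $B(0,C)$ has $h\geq c$, and so $\Phi\leq C$ at that point. Therefore $\Phi\leq C/\ell$ and $|\nabla(\Phi^2)|\leq C/\ell$ everywhere. This proves \eqref{eq:har}.

\medskip
\noindent\emph{Step 2: the numerator.} Set $\mathcal N(f)^p=\|Df\|_p^p+\|f/\ell\|_p^p$ and $T_1=\sup_f|\nu(f)|/\mathcal N(f)$. We show that $T_1\asymp a$.

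Let $B=B(y,s)$ with $\omega(y,s)\geq\varepsilon$, and let $f_B=\av_Bf$. Testing $\omega$ with $f/f_B$ (if $f_B\neq0$) and using the Poincar\'e inequality on $B$, we get
$$
\varepsilon^p|f_B|^p\leq\av_B\big(s^p|Df|^p+|f-f_B|^p\big)\leq Cs^p\av_B|Df|^p .
$$
Hence $\int_B|f|^pdy\leq Cs^p\int_B|Df|^pdy$.

Now fix $s>0$. Every point $y$ of the set $\{r<s<\ell\}$ satisfies $\omega(y,s)\geq\varepsilon$. The balls of radius $s$ centred on a maximal $s$-separated subset cover this set with bounded overlap, and $h$ is essentially constant on each of them by \eqref{eq:har}. On $\{\ell\leq s\}$ we simply have $|f|\leq s|f|/\ell$. Altogether,
\begin{equation}\label{eq:weak}
\int_{\{r<s\}}|f|^pd\nu\leq Cs^p\,\mathcal N(f)^p,\qquad s>0 .
\end{equation}

If $p=1$, letting $s\downarrow a$ gives $T_1\leq Ca$. Let $p>1$. We may assume that $f\geq0$. Put $f_j=\min((f-2^j)_+,2^j)$ for $j\in\mathbb Z$. Then $\sum f_j=f$ and $\sum|\nabla f_j|\leq|\nabla f|$ almost everywhere, so $\sum\mathcal N(f_j)^p\leq C\mathcal N(f)^p$. Applying \eqref{eq:weak} to $f_j$ with $s^{p'}=2^j$ gives
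$$
2^j\,\nu\big(f>2^{j+1},\ r^{p'}<2^j\big)\leq C\mathcal N(f_j)^p .
$$
Therefore
$$
\nu(f)\leq\sum_j2^{j+1}\nu(f>2^{j+1})\leq C\mathcal N(f)^p+\sum_j2^{j+1}\nu(r^{p'}\geq2^j)\leq C\mathcal N(f)^p+4a^{p'} .
$$
Normalising $f$ so that $\mathcal N(f)^p=a^{p'}$, we obtain $T_1\leq Ca$.

For the converse, let $B=B(y,s)$ with $s<\ell(y)$ and $\omega(y,s)<\varepsilon$. There is a function $0\leq g\leq1$ with $\av_Bg\geq1-\varepsilon$ and $\av_B|Dg|^p\leq s^{-p}$. Multiply it by a cut-off function which is supported in $B$, has gradient at most $C/s$, and equals $1$ outside a proportion $(1-\varepsilon)/2$ of $B$. By \eqref{eq:har}, the product $\varphi_B$ satisfies
$$
\nu(\varphi_B)\geq c\,\nu(B),\qquad\mathcal N(\varphi_B)^p\leq Cs^{-p}\nu(B).
$$
If $p=1$, this gives $T_1\geq cs$, hence $T_1\geq ca$.

Let $p>1$. For each $y$ choose such a ball, with radius $s_y>r(y)/2$. Vitali's lemma provides disjoint balls $B_i$ among them, with radii $s_i$, such that each $B(y,s_y)$ meets some $B_i$ with $s_i\geq s_y/2$. Then $y\in3B_i$ and $r(y)\leq4s_i$. By \eqref{eq:har},
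$$
a^{p'}\leq C\sum_is_i^{p'}\nu(B_i).
$$
Let $\Sigma$ be a finite partial sum of this series, and let $f=\sum s_i^{p'}\varphi_{B_i}$ over the same indices. Since $pp'-p=p'$, we have $\nu(f)\geq c\Sigma$ and $\mathcal N(f)^p\leq C\Sigma$. Thus $T_1\geq c\Sigma^{1/p'}$, and so $T_1\geq ca$.

\medskip
\noindent\emph{Step 3: the denominator.} We show that $b\asymp\min(1,1/T)$. Write $\beta(y)=\omega(y,\ell(y))/\ell(y)$, so that $b=\|\beta\|_p\leq\|1/\ell\|_p\leq C$. If $\nu(f)=1$, the definition of $\omega$ gives
$$
\beta(y)^p\leq\av_{B(y,\ell(y))}\big(|Df|^p+\ell(y)^{-p}|1-f|^p\big).
$$
Integrate in $y$, and use Fubini's theorem, \eqref{eq:har} and \eqref{eq:hp}. We get
$$
b^p\leq C\big(\|Df\|_p^p+\|(f-1)/\ell\|_p^p\big)\leq C\|Df\|_p^p .
$$
Hence $b\leq C\min(1,1/T)$.

Conversely, take a maximal family of disjoint balls $A_i=B(z_i,\ell(z_i)/40)$. Choose $y_i\in A_i$ with $\beta(y_i)^p\nu(A_i)\leq\int_{A_i}\beta^pd\nu$, and set $B_i=B(y_i,\ell(y_i))$. Since $1/\ell$ is $1$-Lipschitz, maximality implies that the balls $\frac12B_i$ cover $\R^n$. Since the $A_i$ are disjoint, \eqref{eq:har} implies that the $B_i$ have bounded overlap. It also gives $\nu(B_i)\leq C\nu(A_i)$.

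Let $(\chi_i)$ be a partition of unity subordinate to $(B_i)$, with $|\nabla\chi_i|\leq C/\ell(y_i)$. Choose $0\leq g_i\leq1$ with
$$
\av_{B_i}\big(|Dg_i|^p+\ell(y_i)^{-p}|1-g_i|^p\big)\leq2\beta(y_i)^p .
$$
(If $\beta(y_i)=0$, then $W=0$ on $B_i$ and we take $g_i=1$.) The function $f=\sum\chi_ig_i$ satisfies
$$
Df=\sum_i\chi_iDg_i+\sum_i(g_i-1)(\nabla\chi_i,0),\qquad f-1=\sum_i\chi_i(g_i-1).
$$
Consequently
$$
\|Df\|_p^p+\|f-1\|_p^p\leq C\sum_i\beta(y_i)^p\nu(B_i)\leq Cb^p .
$$
If $b$ is below a small constant, then $\nu(f)\geq1/2$, and so $1/T\leq Cb$. Otherwise $\min(1,1/T)\leq Cb$ is trivial.

\medskip
\noindent\emph{Step 4: conclusion.} If $\nu(f)=1$, then $1\leq\|f/\ell\|_p\leq C(1+\|Df\|_p)$ by \eqref{eq:hp}. Hence $1/T_1\asymp1+1/T$, that is, $T_1\asymp\min(1,T)$. By Steps 2 and 3,
$$
T=\frac{\min(1,T)}{\min(1,1/T)}\asymp\frac ab . \qedhere
$$
\end{proof}

We record two bounds for later use. Define
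$$
\sigma(y)=\min\Big\{1,\ \inf_z\Big(|y-z|+\frac1{W(z)}\Big)\Big\}.
$$
This is the largest $1$-Lipschitz function below $\min(1,1/W)$, and it is positive. In the original variables,
\begin{equation}\label{eq:useful}
r_{t,x}\geq c\min(\ell_{t,x},\sigma),\qquad c\,Q_t\big(\min(1,\sqrt\tau\,W)\big)(x)\leq b(t,x)\leq C .
\end{equation}
The first bound follows from \eqref{eq:omega}, because $W\leq2/\sigma(y)$ on $B(y,\sigma(y)/2)$. For the second, work in the rescaled variables and let $\nu(f)=1$. Then $\min(1,W)\leq W|f|+|1-f|$ and \eqref{eq:hp} give $\nu(\min(1,W))\leq C\|Df\|_p$, and Step 3 applies.

\bigskip

We turn to commutation for all times. By the semi-group property, $\Lambda_p(t)\leq Ce^{Ct}$ for some $C$ as soon as $\Lambda_p$ is bounded on $(0,1]$. When the drift is bounded, this can be decided without any capacity. The next result covers the heat semi-group and the potential $U(x)=\sqrt{1+|x|^2}$.

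\begin{theorem}\label{th:A1}
Assume that $\nabla U$ and $\Hess U$ are bounded. Let $W$ be a weight and $1\leq p<\infty$. Then $\sup_{0<t\leq1}\Lambda_p(t)<\infty$ if and only if there is a constant $C$ for which both of the following hold.

\smallskip
$(i)$ $W\leq C\,Q_tW$ for all $0<t\leq1$.

\smallskip
$(ii)$ If $p>1$, the function $\sigma^{p'}$ is a local Muckenhoupt $A_1$ weight:
$$
\av_{B(y,s)}\sigma^{p'}\leq C\sigma(y)^{p'},\qquad y\in\R^n,\ 0<s\leq1 .
$$
If $p=1$, then $1/\sigma(x)\leq C\big(1/\sigma(y)+|x-y|\big)$ for all $x,y\in\R^n$.
\end{theorem}

\begin{proof}
In this proof the constants may depend on those in the hypotheses. Since the drift is bounded, \eqref{eq:gauss} holds with $x$ in place of $\theta_t(x)$. Moreover $|m_t(x)-x|\leq Ct$, so $1/\ell_{t,x}(y)\asymp t^{-1/2}+|y-x|/t$ for $t\leq1$. We will use repeatedly the following consequence of the definition of $\sigma$:
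\begin{equation}\label{eq:near}
\text{if }\sigma(y)<1,\text{ there is }x\text{ such that }|x-y|+1/W(x)\leq2\sigma(y).
\end{equation}

\medskip
\noindent\emph{Step 1: consequences of $(ii)$.} Let $\alpha=p'$ if $p>1$ and $\alpha=1$ if $p=1$. In both cases $(ii)$ gives $\av_{B(y,s)}\sigma^\alpha\leq C\sigma(y)^\alpha$ for $s\leq1$. Let $M(y,s)$ be the maximum of $1/\sigma$ on the closed ball $\bar B(y,s)$. We claim that
\begin{equation}\label{eq:E}
\av_{B(y,s)}\sigma^\alpha\leq Ce^{Cs}M(y,s)^{-\alpha},\qquad s>0 .
\end{equation}
For $s\leq1/2$, use the inclusion $B(y,s)\subset B(z,2s)$ for $z\in\bar B(y,s)$. This case implies that $\sigma^\alpha$ has comparable averages on any two balls of radius $1/2$ whose centres are at distance at most $1/2$. The case $s>1/2$ follows by chaining such balls.

For $R\geq1$ we have $M(y,s)^{-\alpha}\leq\av_{B(y,s)}\sigma^\alpha\leq R^n\av_{B(y,Rs)}\sigma^\alpha$. So \eqref{eq:E} gives $M(y,Rs)\leq Ce^{CR}M(y,s)$ when $s\leq1$. Since $W\leq1/\sigma$,
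\begin{equation}\label{eq:G}
W(z)\leq CM(y,s)\,e^{C|z-y|/s},\qquad y,z\in\R^n,\ 0<s\leq1 .
\end{equation}

\medskip
\noindent\emph{Step 2: necessity.} Assume that $\Lambda_p$ is bounded on $(0,1]$. By Theorem \ref{th:main} and \eqref{eq:useful},
\begin{equation}\label{eq:nec}
W(x)\,\|\min(\ell_{t,x},\sigma)\|_{\mathbb{L}_{p'}(\nu_{t,x})}\leq C,\qquad x\in\R^n,\ 0<t\leq1 .
\end{equation}
If $p=1$, the choice $t=1$ gives $W(x)\leq C(1/\sigma(y)+|x-y|)$ for all $x,y$. Then $(ii)$ follows from \eqref{eq:near} and $\sigma\leq1$.

Let $p>1$ and $s\leq1$. Taking $t=s^2$ in \eqref{eq:nec} and using \eqref{eq:gauss}, we find
$$
\av_{B(x,2s)}\min(s,\sigma)^{p'}\leq CW(x)^{-p'} .
$$
If $s\leq2\sigma(y)$, then $\sigma\leq3\sigma(y)$ on $B(y,s)$ and there is nothing to prove. Otherwise take $x$ as in \eqref{eq:near}. Then $B(y,s)\subset B(x,2s)$, $\sigma\leq2s$ on $B(y,s)$, and $1/W(x)\leq2\sigma(y)$. This proves $(ii)$.

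By \eqref{eq:G}, $W$ grows at most exponentially. We may therefore take $f=1$ in the definition of $T$, and \eqref{eq:red} gives $W^p\leq CQ_t(W^p)$ for $t\leq1$. This is $(i)$ if $p=1$. For $p>1$ we lower the exponent by a maximal function argument, modelled on the classical one for harmonic functions \cite{FS}.

Fix $x$ and $t$. Let $\psi(z)=e^{2A|z-x|^2/t}$, where the constant $A$ is such that $t^{-n/2}\psi^{-1/2}\leq Cq_t(x,\cdot)$. The number $H=\sup W/\psi$ is finite and positive. Since $(p-\frac12)|z-x|^2\leq p|y-x|^2+C|z-y|^2$, we have for all $y,z$
$$
W(z)^p\leq H^{p-1}W(z)\psi(z)^{p-1}\leq H^{p-1}\psi(y)^p\,W(z)\psi(z)^{-1/2}e^{C|z-y|^2/t}.
$$
For a small constant $\delta>0$, \eqref{eq:gauss} gives $q_{\delta t}(y,z)e^{C|z-y|^2/t}\leq C't^{-n/2}$. Hence
$$
W(y)^p\leq CQ_{\delta t}(W^p)(y)\leq CH^{p-1}\psi(y)^p\,Q_tW(x).
$$
Dividing by $\psi(y)^p$ and taking the supremum over $y$, we get $W(x)\leq H\leq CQ_tW(x)$.

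\medskip
\noindent\emph{Step 3: sufficiency.} Assume $(i)$ and $(ii)$. We first find constants $N>1$ and $c>0$ such that, whenever $\sigma(y)<1$ and $\sigma(y)\leq s\leq1$,
\begin{equation}\label{eq:F}
W\geq c/s\quad\text{on a proportion at least }c\text{ of }B(y,Ns).
\end{equation}
Let $M=M(y,s)$, so that $M\geq1/s$. Apply \eqref{eq:near} at a point where this maximum is attained. We obtain $x$ with $|x-y|\leq3s$ and $W(x)\geq M/2$. By $(i)$ at time $s^2$,
$$
\frac M2\leq Cs^{-n}\int W(z)e^{-c|z-y|^2/s^2}dz .
$$
By \eqref{eq:G}, the complement of $B(y,Ns)$ contributes at most $M/4$ if $N$ is a large enough constant. Thus $\av_{B(y,Ns)}W\geq cM$, while $W\leq CM$ on this ball. This proves \eqref{eq:F}.

By \eqref{eq:omega} and \eqref{eq:F}, there is $\varepsilon\in(0,1)$ such that $\omega(y,s)\geq\varepsilon$ whenever $N\sigma(y)\leq s\leq1$. We use Theorem \ref{th:main} with this $\varepsilon$, so that $r_{t,x}\leq\min(N\sigma,\ell_{t,x})$.

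If $p>1$, summing \eqref{eq:E} against the upper bound in \eqref{eq:gauss} gives $Q_t(\sigma^{p'})\leq C\sigma^{p'}$. If $p=1$, Condition $(ii)$ gives $\min(\sigma(y),\ell_{t,x}(y))\leq C\sigma(x)$ for all $y$. In both cases $a(t,x)\leq C\sigma(x)$. Also $a(t,x)\leq s$, where $s=\sqrt t$. Since $W\sigma\leq1$,
$$
W(x)a(t,x)\leq C\min(1,sW(x)).
$$
In view of \eqref{eq:useful}, it remains to check that
\begin{equation}\label{eq:last}
\min(1,sW(x))\leq CQ_t\big(\min(1,sW)\big)(x).
\end{equation}
If $\sigma(x)<s$, then $Q_t(\min(1,sW))(x)\geq c$ by \eqref{eq:F} and \eqref{eq:gauss}. If $s\leq\sigma(x)$, then $M(x,s/2)\leq2/s$, and \eqref{eq:G} gives
$$
sW(z)\leq Ce^{C|z-x|/s}\min(1,sW(z)).
$$
For a small constant $\delta>0$ we have $q_{\delta t}(x,z)e^{C|z-x|/s}\leq C'q_t(x,z)$. So \eqref{eq:last} follows from $(i)$ at time $\delta t$.
\end{proof}

Two consequences follow. The first is an improvement in the exponent. The second shows that the linear growth imposed by the Lipschitz assumption of \cite[Proposition 6]{RZa} cannot be relaxed.

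\begin{corollary}
Let $W$ be a weight and assume that $\Hess U$ is bounded.

$(i)$ If $\nabla U$ is bounded and $\sup_{0<t\leq1}\Lambda_p(t)<\infty$ for some $1<p<\infty$, then the same holds for some smaller exponent.

$(ii)$ If $\Lambda_1(t)<\infty$ for one $t>0$, then $W(x)\leq C(1+|x|)$.
\end{corollary}

\begin{proof}
By \eqref{eq:E}, $w=\sigma^{p'}$ satisfies $\av_Kw\leq C\inf_Kw$ on all cubes $K$ of side at most $2$. The reverse H\"older inequality \cite{CF}, whose proof on $K$ involves only subcubes of $K$, gives $\delta>0$ such that $\av_Kw^{1+\delta}\leq C(\av_Kw)^{1+\delta}$ on these cubes. So Condition $(ii)$ of Theorem \ref{th:A1} holds with $(1+\delta)p'$ in place of $p'$. Condition $(i)$ does not involve $p$, and the first assertion follows.

For the second, Theorem \ref{th:main} and \eqref{eq:useful} give $W(x)\min(\ell_{t,x}(0),\sigma(0))\leq C$. The drift being Lipschitz, $|m_t(x)|\leq C(1+|x|)$, and hence $1/\ell_{t,x}(0)\leq C(1+|x|)$.
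\end{proof}

\bigskip

We end by showing that the $\Gamma_2^W$ calculus does not reach all the weights described above, even if one is free to modify the weight first. Say that $W$ is \emph{$\Gamma_2$-admissible} if there are $\kappa\in\R$ and a weight $\tilde W$, with $\tilde W^2$ of class $C^2$, such that $1+\tilde W\asymp1+W$ and $\Gamma_2^{\tilde W}\geq\kappa\Gamma^{\tilde W}$.

\begin{proposition}
Let $U(x)=|x|^2/2$.

$(i)$ On $\R$, let $W(x)^2=1+x^2\sin^2(x^2)$. For each $1\leq p<\infty$, we have $\Lambda_p(t)\asymp e^t$ for $t>0$. However, $W$ is not $\Gamma_2$-admissible and is not comparable to any Lipschitz function.

$(ii)$ On $\R^d\times\R^d$, let $W(u,v)^2=1+|u|^2|v|^2$. If $d\leq2$, then $\Lambda_2(t)=\infty$ for every $t>0$. If $d\geq3$, then $\Lambda_2(t)\leq Ce^{2t}$ for all $t>0$. The weight $W$ is $\Gamma_2$-admissible if $d\geq4$, but not if $d=3$.
\end{proposition}

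\begin{proof}
Here $\rho=1$, and $\nu_{t,x}$ is Gaussian with mean $m=e^{-t}x$ and covariance $(1-e^{-2t})\mathrm{Id}$.

We begin with a consequence of admissibility. We may assume that $\kappa<0$. Let $V=\tilde W^2$ and $w=1/(V+1-\kappa)$. At a given point, choose $f$ with $f=1$, $\nabla f=\xi$ and $\Hess f=0$. The condition $\Gamma_2^{\tilde W}(f)\geq\kappa\Gamma^{\tilde W}(f)$ reads
$$
|\xi|^2/w+2\nabla V\cdot\xi+\tfrac12LV-\kappa V\geq0 .
$$
With $\xi=-w\nabla V$, it gives $Lw=-w^2LV+2w^3|\nabla V|^2\leq2|\kappa|w$. Thus, if $(X_t)$ denotes the diffusion,
\begin{equation}\label{eq:super}
e^{2\kappa t}w(X_t)\text{ is a supermartingale, and }w\asymp(1+W^2)^{-1}.
\end{equation}

\medskip
\noindent\emph{Proof of $(i)$.} Write $\langle y\rangle=1+|y|$. Then $W(y)\leq\langle y\rangle$ and $|W'(y)|\leq2\langle y\rangle^2$. On a fixed proportion of any interval of length $\delta$ containing $\vartheta$, one has $|\sin|\geq c(|\sin\vartheta|+\min(1,\delta))$. Hence, for $s\leq1$,
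\begin{equation}\label{eq:osc}
W\geq c\big(W(y)+\langle y\rangle\min(1,s\langle y\rangle)\big)\quad\text{on a fixed proportion of }B(y,s).
\end{equation}
Indeed, this is trivial for $|y|\leq2$, and for $|y|>2$ the map $z\mapsto z^2$ has derivative of order $\langle y\rangle$ on the ball.

By \eqref{eq:osc} and \eqref{eq:omega}, $r_{t,x}(y)\leq1/\langle y\rangle$ if $\varepsilon$ is small enough. Since $\langle m\rangle\leq\langle y\rangle+1/\ell_{t,x}(y)$, it follows that $a\leq\min(\sqrt\tau,2/\langle m\rangle)$. We bound $b$ from below by \eqref{eq:useful}, using \eqref{eq:osc} on $B(m,\sqrt\tau)$.

If $\sqrt\tau\langle m\rangle\geq1$, we get $b\geq c$, so $W(x)a/b\leq C\langle x\rangle/\langle m\rangle\leq Ce^t$. Otherwise $\tau=t<1$, and we get
$$
b\geq c\sqrt t\,\big(W(m)+\sqrt t\,\langle m\rangle^2\big).
$$
In this case $|x-m|\leq Ct\langle m\rangle\leq C\sqrt t$. So $W(x)\leq W(m)+C\sqrt t\langle m\rangle^2$ and $W(x)a/b\leq C$. Theorem \ref{th:main} gives $\Lambda_p(t)\leq Ce^t$.

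Now let $x\to+\infty$ along points where $\sin^2(x^2)=1$. Since $\sigma(y)\geq1/(2\langle y\rangle)$, \eqref{eq:useful} gives $a/b\geq c/\langle m\rangle$ for large $x$. Hence $\Lambda_p(t)\geq ce^t$.

Along the same points, the set $\{W\leq2\}\cap B(x/e,1)$ has measure at least $c/x$. If $W$ were $\Gamma_2$-admissible, \eqref{eq:super} would give $c/x\leq Q_1w(x)\leq Cw(x)\leq C/x^2$, which is absurd. Finally, $W$ falls from at least $x$ to $1$ within distance $C/x$ of these points, so it is not comparable to a Lipschitz function.

\medskip
\noindent\emph{Proof of $(ii)$.} Let $d\leq2$. Fix $t$ and a unit vector $e_1$, and choose $x$ with $m=(e_1,Re_1)$, where $R$ is large. Then $W(x)\geq R$. Consider the points $y=(u,v)$ with $R^{-1/2}\leq|u|\leq1$ and $|v-Re_1|\leq1$. Within distance $1/(R|u|)\leq|u|$ of such a point, we have $W\leq CR|u|$. Hence $\sigma(y)\geq c/(R|u|)$. On this set, $\ell_{t,x}$ and $q_t(x,\cdot)$ are bounded below independently of $R$. By \eqref{eq:useful},
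$$
S_2(t)^2\geq c_t\int_{R^{-1/2}\leq|u|\leq1}\frac{du}{|u|^2},
$$
which tends to infinity with $R$.

Let $d\geq3$. A Gaussian vector $G$ in $\R^d$ with scalar covariance satisfies $\mathbb E|G|^{-2}\leq C|\mathbb EG|^{-2}$, uniformly in the variance. By independence of the two components,
$$
Q_t(W^{-2})(u,v)\leq\min\big(1,Ce^{4t}|u|^{-2}|v|^{-2}\big)\leq Ce^{4t}W(u,v)^{-2}.
$$
The Cauchy-Schwarz inequality gives $T(t,\cdot)^2\leq Q_t(W^{-2})$. So $\Lambda_2(t)\leq Ce^{2t}$ by \eqref{eq:red}.

If $d\geq4$, the function $g=|u|^{-2}|v|^{-2}$ satisfies $Lg\leq4g$ where it is finite. As $W^{-2}=g/(1+g)$ is a concave increasing function of $g$, we get $L(W^{-2})\leq4W^{-2}$ there, and everywhere by continuity. Thus $\gamma\geq-2$, and \cite[Theorem 3]{RZa} applies.

If $d=3$, start $X_t=(u_t,v_t)$ at $x=(e_1,Re_1)$, and let $\zeta$ be the first time at which $|u_t|\leq1/R$. We can write $u_t=e^{-t}(e_1+B_{e^{2t}-1})$ with $B$ a standard Brownian motion in $\R^3$. The probability that $e_1+B$ hits the ball $B(0,1/R)$ before time $1$ is at least $c/R$, so $\mathbb P(\zeta\leq1)\geq c/R$. Independently, $\sup_{t\leq1}|v_t|\leq2R$ with probability at least $1/2$ when $R$ is large. On the intersection of these events, $W(X_\zeta)^2\leq5$. If $W$ were $\Gamma_2$-admissible, optional stopping in \eqref{eq:super} would give $c/R\leq w(x)\leq C/R^2$. This is impossible for large $R$.
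\end{proof}

\end{document}
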